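# Solving Euler Equations in Closed Form: A Liouville Principle from the Contraction Mapping Method

Claude

*Autonomous unpublished manuscript*

**Contents:** 1. Introduction; 2. Euler equations and closed forms; 3. The contraction mapping method for differentials; 4. Some examples; 5. Conclusions.

We ask when the stationary solution of a system of analytic Euler equations has a closed form, meaning that it is differentially algebraic in the state and a parameter, with arbitrary analytic coefficients in the parameter. We allow any number of state variables and finitely many shocks. If the solution is analytic up to a nondegenerate myopic limit, a closed form exists only when finitely many equations built from the model's own primitives determine the solution. With algebraic primitives, the solution is therefore algebraic or has no closed form. The same holds near a deterministic saddle point, under a nonresonance condition and without a myopic limit.

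Estudamos soluções de equações de Euler que têm forma fechada no estado e em um parâmetro. Com um número finito de choques e um limite míope analítico não degenerado, ou perto de um ponto de sela determinístico não ressonante, toda solução desse tipo é determinada por um número finito de equações construídas com as primitivas do modelo.

**Keywords:** Euler equation; closed form; differential transcendence; contraction mapping.
**JEL Code:** C61; C63; C65.

## 1. INTRODUCTION

Numerical work on Euler equations starts from the belief that their stationary solutions can seldom be written down. The familiar exceptions in discrete time were found by guessing, and they use no transcendental function that was absent from the model. In continuous time, by contrast, models with power functions as primitives are solved by hypergeometric functions (Boucekkine and Ruiz-Tamarit (2008)). One may ask whether a larger stock of functions would solve more models in discrete time too.

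Maldonado and Moreira (2003, 2006) treat the stationary solution as the fixed point of a contraction defined from the equation $E(x,g(x),g(g(x)))=0$. The 2006 paper gives a linear, a chaotic and a stochastic example. All three have algebraic primitives and solutions that are polynomial in the state.

We prove a general principle behind this pattern. Our notion of closed form covers explicit and implicit formulas, in the state and a parameter $\beta$, built from elementary functions and solutions of fixed algebraic differential equations. We consider two settings:

- Stochastic Euler equations with finitely many shocks, whose solution is analytic up to a nondegenerate myopic limit $\beta=0$.
- Deterministic Euler equations near a saddle point, on any interval of $\beta$, under a nonresonance condition.

In both, *a closed form exists only if the solution is determined by a finite system of equations in the primitives and their derivatives*. In particular, with algebraic primitives every closed-form solution is algebraic. The number of state variables is arbitrary, and no representative agent is required. The result is analogous to Liouville's theorem on integration in finite terms, which restricts the functions that an elementary integral can contain.

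The proof applies the contraction argument to formal differentials, which measure how far the solution is from being determined by the primitives. A closed form confines these differentials to a finite-dimensional space. In the stochastic setting that space has a canonical norm in which the linearized Euler equation is a contraction, so the differentials vanish.

For individual parameter values we obtain a weaker conclusion. If no finite system exists, any countable catalogue of closed forms with free constants fails at all but countably many $\beta$. Exceptional values do occur.

Section 2 gives the assumptions, the definitions and the earlier work. Section 3 states the results, section 4 applies them, and section 5 concludes. Proofs are in the Appendix.

## 2. EULER EQUATIONS AND CLOSED FORMS

### 2.1. The Euler equations and assumptions

Let $X\subset\mathbb R^n$ be an open connected state space and let $y\in\mathbb R^m$ be the decision. There are $J$ possible outcomes, and outcome $j$ leads to the state $T_j(x,y,\beta)$. A *stationary solution* $g(x)=g(x,\beta)$ satisfies the $m$ equations

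$$E\big(x,g(x),g(\phi_1(x)),\dots,g(\phi_J(x)),\beta\big)=0,\qquad \phi_j(x)=T_j(x,g(x),\beta). \tag{1}$$

The functions $E,T_1,\dots,T_J$ are the *primitives*. They are assumed analytic near the points where they are evaluated. We write $E_y$ and $E_{y_j}$ for the derivatives with respect to the current and future decisions.

This form includes the stochastic Euler equation

$$F_2(x,g(x,z),z)+\beta\sum_{z'}Q(z,z')\,F_1\big(g(x,z),g(g(x,z),z'),z'\big)=0 \tag{2}$$

of a dynamic program with a finite Markov chain. To see this, stack the vectors $g(x,z)$ and let $T_z(x,y,\beta)=y_z$.

**Assumption M (myopic limit).**

(i) *$g$ is analytic on a connected open set $U\supset X\times\{0\}$, each $h_j=\phi_j(\cdot,0)$ maps $X$ into $X$, and (1) holds near $X\times\{0\}$.*

(ii) *Along the solution at $\beta=0$, $E_y$ is invertible and every $E_{y_j}$ is zero.*

(iii) *No Jacobian $\det\partial_xh_j$ vanishes identically.*

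***Remark 2.1.*** For (2), conditions (ii) and (iii) say that, along the myopic policy, $F_{22}$ is invertible and $\det F_{21}\not\equiv0$. The maps $h_j$ may be chaotic.

***Remark 2.2.*** Suppose that $X$ is bounded and convex, that the myopic solution is analytic and satisfies (ii) on $\bar X$, and that the $h_j$ are contractions of $\bar X$ into $X$. Then a solution satisfying (i) exists. Indeed, the $h_j$ map a small complex neighborhood of $\bar X$ compactly into itself. The left side of (1) is thus an analytic map on an open set of bounded holomorphic functions. Its derivative at the myopic solution is multiplication by $E_y$, so the implicit function theorem applies.

In dynamic games and in models with time inconsistency, $E$ also depends on finitely many derivatives $(\partial_x^\alpha g)(\phi_j(x))$. For such *generalized* Euler equations, we require in **M(ii)** that the derivatives of $E$ in these arguments vanish at $\beta=0$ too. We also need the following.

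**Assumption G.** *No composition of one or more maps $h_j$ leaves invariant a nonconstant quotient of analytic functions on $X$.*

This holds, for instance, for nonconstant analytic contractions of a compact interval into its interior.

The second setting is the deterministic equation $E(x,g(x),g(g(x)),\beta)=0$. Here $\beta$ may be any parameter, and $E_1,E_2,E_3$ are the derivatives in the first three arguments.

**Assumption L (local saddle point).** *There is an analytic family of steady states $\bar x(\beta)=g(\bar x(\beta),\beta)$, for $\beta$ near $\beta_1$, at which $E_1$ and $E_3$ are invertible. The solution $g$ is analytic on a connected open set $U$ containing $(\bar x(\beta_1),\beta_1)$. The roots of $\det(E_1+\lambda E_2+\lambda^2E_3)$ are analytic in $\beta$. They consist of the eigenvalues $\lambda_1,\dots,\lambda_n$ of $\partial_xg(\bar x)$, inside the unit circle, and $\mu_1,\dots,\mu_n$, outside it. Moreover:*

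(i) *No product $\prod_i\lambda_i^{k_i}$ with $k\in\mathbb Z^n\setminus\{0\}$ is identically one.*

(ii) *No $\mu_j'/\mu_j$ is a linear combination of the $\lambda_i'/\lambda_i$ with constant coefficients.*

***Remark 2.3.*** Consider a dynamic program with one state variable and discount factor $\beta$. Then (i) is automatic. Since $\mu=1/(\beta\lambda)$, condition (ii) excludes only $\lambda(\beta)=c\beta^s$ with $s\ne0$.

### 2.2. Closed forms

Constants may be complex throughout. An analytic function of several variables is *differentially algebraic* if its partial derivatives of all orders generate a field of finite transcendence degree over $\mathbb C$.

This class is closed under arithmetic, composition and implicit definition. It contains the algebraic and elementary functions, the error function, Lambert's function and the elliptic functions. It also contains Bessel, hypergeometric and Painlevé functions with fixed parameters. It does not contain the Gamma function.

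***Definition 2.1.*** *Let $\mathcal C$ be the field of meromorphic germs of functions of $\beta$ at a point. We say that $g$ **has a closed form** if, near some point of $U$, the partial derivatives in $(x,\beta)$ of all its components generate a field of finite transcendence degree over $\mathcal C$.*

Working over $\mathcal C$ allows undetermined coefficients that depend on $\beta$ in an arbitrary analytic way.

***Lemma 2.1.*** *(a) Definition 2.1 does not depend on the point of $U$.*

*(b) Let $G(x,u,c)$ be differentially algebraic and let $c(\beta)$ be analytic. A solution $u(x,\beta)$ of $G(x,u,c(\beta))=0$ with $G_u$ invertible has a closed form.*

For a finite history of outcomes $w$, let $a_w$ be the list of arguments of $E$ at the state reached after $w$. Given a horizon $\tau$, regard the entries of the lists $a_w$ with $|w|\le\tau$, other than $\beta$ and the initial state $x$, as a vector of unknowns $u$. It includes the initial decision $y$.

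***Definition 2.2.*** *The Euler equations **close in finite time** if, for some $\tau$, there is a square system $P(x,u,\beta)=0$ with the following properties:*

(i) *Each equation is a polynomial in $x$, $u$, and the primitives and their derivatives evaluated at the $a_w$, with coefficients analytic in $\beta$.*

(ii) *On some open subset of $U$, the system has an analytic solution with $P_u$ invertible and $y=g(x,\beta)$.*

### 2.3. Earlier results

Closed forms for particular models go back to the logarithmic case of Brock and Mirman (1972), to Long and Plosser (1983) and to Benhabib and Rustichini (1994). For continuous time, see also Smith (2006) and Roulleau-Pasdeloup (2026).

Proofs that a functional equation excludes algebraic differential equations begin with Hölder (1887). Ritt (1926) classified the differentially algebraic Poincaré functions of rational maps of one variable. Adamczewski, Dreyfus and Hardouin (2021) obtained a dichotomy for linear shift, $q$-difference and Mahler equations. Di Vizio, Fernandes and Mishna (2023) treated first-order linear equations with a given rational substitution.

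These theorems need no varying parameter, and in that respect they are stronger than ours. They concern one variable and one prescribed substitution. Equation (1) is nonlinear and implicit, and it has several variables and several substitutions that depend on the unknown function.

We use three earlier ideas. Differentials as a tool for transcendence come from Ax (1971). The passage from derivations to finite systems follows Wilkie (2008). The norm below is the one associated with the canonical lattices of Deligne (1970) and Malgrange (1996). Our contribution is to show that the Euler equation is a contraction in this norm, and to draw the consequences.

## 3. THE CONTRACTION MAPPING METHOD FOR DIFFERENTIALS

We first place the solution in a field of series $\mathcal B$.

- Under **M**, let $\mathcal F$ be the field of quotients of analytic functions on $X$. Put $\mathcal B=\mathcal F((\beta))$ and take $\mathcal C$ at $\beta=0$. Write $\operatorname{ord}$ for the order in $\beta$.
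- Under **L**, take $\mathcal C$ at $\beta_1$, and let $\mathcal B$ be the quotient field of $\mathcal C[[x-\bar x(\beta)]]$.

In both cases $\mathcal B$ has commuting derivations $\partial_1,\dots,\partial_n,\partial_\beta$. The substitution $S_jf=f(\phi_j,\beta)$ is a field endomorphism that fixes $\mathcal C$. Under **M** it preserves $\operatorname{ord}$, because by **M(iii)** a nonzero analytic function remains nonzero after composition with $h_j$.

Let $\Omega_0$ be the space of Kähler differentials of $\mathcal B$ over $\mathcal C(x)$. It is spanned over $\mathcal B$ by symbols $df$, subject to the sum and product rules and to $df=0$ for $f\in\mathcal C(x)$. A family $df_i$ is linearly independent exactly when the $f_i$ are algebraically independent over $\mathcal C(x)$.

Let $\Omega$ be the quotient of $\Omega_0$ by the span of the elements

$$r_{H,w}=d\big(H(a_w)\big)-\sum_lH_l(a_w)\,da_{w,l}.$$

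Here $H$ runs over the components of the primitives and all their derivatives, $H_l$ is the derivative in the $l$-th argument, and $a_w$ is evaluated along the solution. Thus the primitives obey the chain rule in $\Omega$. Define

$$\nabla_k(f_1\,df_2)=\partial_kf_1\,df_2+f_1\,d\partial_kf_2\qquad(k=1,\dots,n,\beta),$$

$$S_{j*}(f_1\,df_2)=S_jf_1\Big(dS_jf_2-\sum_{l=1}^nS_j(\partial_lf_2)\,d\phi_{jl}\Big).$$

A *module* is a $\mathcal B$-vector space with commuting additive operators $\nabla_k$ that satisfy the Leibniz rule for the $\partial_k$.

***Lemma 3.1.*** *These operators are well defined, $\Omega$ is a module, and*

$$\nabla_kS_{j*}=\sum_l\partial_k\phi_{jl}\,S_{j*}\nabla_l\quad(k\le n),\qquad \nabla_\beta S_{j*}=S_{j*}\nabla_\beta+\sum_l\partial_\beta\phi_{jl}\,S_{j*}\nabla_l. \tag{3}$$

*Moreover:*

(a) *The vector $dg$ satisfies the linearized Euler equation*

$$\Big(E_y+\sum_jE_{y_j}\,S_j(\partial_xg)\,\partial_yT_j\Big)dg=-\sum_jE_{y_j}\,S_{j*}dg. \tag{4}$$

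*For a generalized equation the sums also run over $\alpha$, with $\partial_x\partial_x^\alpha g$ on the left and $\nabla_x^\alpha dg$ on the right.*

(b) *If $g$ has a closed form, the components of $dg$ generate a finite-dimensional submodule.*

(c) *If $dg=0$ in $\Omega$, the Euler equations close in finite time.*

The next lemma provides the norm $e^{-\nu}$.

***Lemma 3.2.*** *Under **M**, the union of the finite-dimensional submodules of $\Omega$ is stable under the $S_{j*}$ and carries a function $\nu$ with values in $\mathbb R\cup\{\infty\}$ such that:*

(a) *$\nu(\omega)=\infty$ only for $\omega=0$, $\ \nu(f\omega)=\operatorname{ord}f+\nu(\omega)$, and $\nu(\omega+\omega')\ge\min\{\nu(\omega),\nu(\omega')\}$.*

(b) *$\nu(S_{j*}\omega)\ge\nu(\omega)$.*

(c) *If **G** holds and a finite-dimensional submodule $\mathcal M$ satisfies $\mathcal M\subset\sum_j\mathcal B\,S_{j*}\mathcal M$, then $\nu(\nabla_k\omega)\ge\nu(\omega)$ for $\omega\in\mathcal M$ and $k\le n$.*

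***Theorem 3.3.*** *Assume **M**, and also **G** if the equation is generalized.*

(a) *If $g$ has a closed form, the Euler equations close in finite time.*

(b) *If the primitives are differentially algebraic, the converse holds.*

(c) *If the primitives are algebraic, $g$ has a closed form if and only if it is an algebraic function of $(x,\beta)$.*

***Theorem 3.4.*** *The three conclusions of Theorem 3.3 also hold under **L**.*

***Corollary 3.5.*** *Under the hypotheses of either theorem, suppose that the Euler equations do not close in finite time, or that the primitives are algebraic and $g$ is not. Let $G_1(x,c),G_2(x,c),\dots$ be differentially algebraic vector functions, each with finitely many free constants $c$. Then, for all but countably many $\beta$, no $G_i(\cdot,c)$ agrees with $g(\cdot,\beta)$ on a nonempty open subset of $\{x:(x,\beta)\in U\}$.*

One such catalogue contains all explicit and implicit formulas, with arbitrary constants, in elementary and elliptic functions and in Bessel and hypergeometric functions with rational parameters.

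***Remark 3.1.*** The proof of Theorem 3.3(c) does not use convergence in $\beta$. With $\mathcal C=\mathbb C((\beta))$ it applies to a formal solution $\sum_kg_k(x)\beta^k$ with analytic coefficients.

## 4. SOME EXAMPLES

We use Eisenstein's theorem in the following form. If $\sum_kg_k(x)\beta^k$ is algebraic over $\mathbb C(x,\beta)$, all the $g_k$ lie in one finite extension of $\mathbb C(x)$. If they are polynomials, their degrees are $O(k)$.

### 4.1. The linear model and its polynomial extensions

A firm has return $F(x,y)=\Pi(x)-(y-ax)^2/2$, where $0<a<1$ and $\Pi$ is a concave polynomial. Its Euler equation is

$$y-ax=\beta\big[\Pi'(y)+a(z-ay)\big].$$

For $0<\beta<1$ there is a unique steady state, with characteristic polynomial

$$a-\big(1+\beta a^2-\beta\Pi''(\bar x)\big)\lambda+\beta a\lambda^2.$$

This is positive at $0$ and negative at $1$, so the steady state is a saddle. The analytic stable manifold theorem gives $g$. The stable root is analytic on $(0,1)$ and tends to $a$ as $\beta\to0$. By Remark 2.3, **L** holds.

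If $\deg\Pi\le2$, the solution is affine. If $\deg\Pi>2$, the map $(x,y)\mapsto(y,z)$ is a generalized Hénon map, and such maps have no invariant algebraic curve (Bedford and Smillie (1991)). By Theorem 3.4, *the solution has a closed form on some interval of discount factors if and only if $\deg\Pi\le2$.*

### 4.2. An example with chaotic myopic dynamics

Let $h(x)=4x(1-x)$ and consider

$$h(x)-y+\beta\big[h'(y)(z-h(y))+\eta\big]=0.$$

For $\eta=0$ this is, up to a constant factor, the test equation of Maldonado and Moreira (2006), and $g=h$.

For $\eta\ne0$, write the formal solution on $X=\mathbb R$ as $g=h+\beta p$. Then $p=\eta+\beta\,(h'p)\circ(h+\beta p)$. We claim that the coefficient $p_k$ has degree $d_k=2^{k+1}-2$. By induction, the term $(h'p_{k-1})\circ h$ has this degree. All other terms have degree at most $d_{k-1}$, because $d_i+d_j\le d_{i+j}$.

The series is therefore not algebraic. By Remark 3.1, it is not the Taylor series of any closed form.

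### 4.3. The multisector stochastic growth model

Consider the model of Long and Plosser (1983) with fixed labor, and let a fraction $b\in[0,1]$ of each input survive production. Utility is $\sum_j\theta_j\log C_j$ with $\theta_j>0$, and

$$C_j+\sum_iK_{ij}=Y_j,\qquad Y_i'=z_i'\prod_jK_{ij}^{a_{ij}}+b\sum_lK_{li}.$$

The positive productivity vector $z$ follows a finite Markov chain. Assume that $A=(a_{ij})$ is invertible, with positive rational entries and row sums below one.

Put $K_{ij}=\beta s_{ij}Y_j$ and $Y_j=\beta^{\sigma_j}x_j$, where $\sigma=A(\sigma+\mathbf 1)$. The model becomes

$$x_i'=z_i'\prod_j(s_{ij}x_j)^{a_{ij}}+\beta b\,x_i\sum_ls_{li},$$

$$v_js_{ij}=\mathbb E_z\Big[a_{ij}v_i'(1-\xi_i)+\beta b\,v_j's_{ij}\frac{x_j}{x_j'}\Big], \tag{5}$$

where

$$v_j=\frac{\theta_j}{1-\beta\sum_is_{ij}},\qquad \xi_i=\frac{\beta b\,x_i\sum_ls_{li}}{x_i'}.$$

At $\beta=0$ we have $s_{ij}=a_{ij}\theta_i/\theta_j$, and the transitions are invertible affine contractions in $\log x$. Remark 2.2 gives an analytic solution on any sufficiently large box $X$ in these coordinates, for $|\beta|<\beta_0$. For $\beta>0$ its paths stay in a compact set of interior allocations, so it is optimal by concavity and transversality.

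***Proposition 4.1.*** *The optimal policy has a closed form on $X\times(0,\beta_0)$ if and only if $b=0$.*

For $b>0$ there is thus no counterpart of Long and Plosser's formula, which holds for all discount factors.

### 4.4. An exceptional discount factor

The valuation equation

$$g(x)=\frac1{2(1+\sqrt x)}+\beta g(\sqrt x),\qquad x>0,$$

satisfies **M**, with $g=\frac12\sum_{k\ge0}\beta^k/(1+x^{1/2^{k+1}})$ for $|\beta|<1$. The coefficients have unbounded degree over $\mathbb C(x)$, so $g$ has no closed form in $(x,\beta)$. Nevertheless, a classical identity gives

$$g(x,1/2)=\frac1{\log x}-\frac1{x-1}.$$

Indeed, the right side solves the equation and is bounded near $x=1$. The exceptional set in Corollary 3.5 can therefore be nonempty, and Theorem 3.3(c) fails if the parameter is held fixed.

## 5. CONCLUSIONS

Under **M** or **L**, a closed-form stationary solution can always be defined from the primitives and their derivatives by finitely many equations. For algebraic models, the search for a closed form reduces to the search for an algebraic solution. The examples show how the dynamics or a perturbation series can settle that question.

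Our results do not cover continuously distributed shocks, or special functions whose parameters vary with the state or with $\beta$. They also leave open whether a nonalgebraic solution of an algebraic model can satisfy an algebraic differential equation in the state alone for a generic fixed $\beta$.

## APPENDIX

**Proof of Lemma 2.1.** (a) Analytic functions $f=(f_1,\dots,f_k)$ are linearly dependent over $\mathcal C$ if and only if every determinant formed from $k$ rows $\partial_x^\alpha f$ vanishes identically. Necessity is clear. Conversely, if the determinants vanish, the vectors $\partial_x^\alpha f(x_1,\cdot)$ span a proper subspace of $\mathcal C^k$. A nonzero vector annihilating them gives the dependence.

The vanishing of these determinants propagates through $U$. Apply this to monomials in the derivatives of $g$.

(b) Every derivative of $u$ is rational over $\mathcal C$ in $u$ and the values of the derivatives of $G$ at $(x,u,c(\beta))$. These values generate a homomorphic image of a ring of finite transcendence degree. ■

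**Proof of Lemma 3.1.** Since $\mathcal C(x)$ is stable under each $\partial_k$, the $\nabla_k$ respect the defining rules of $\Omega_0$. They commute because the $\partial_k$ do.

The map $f\mapsto dS_jf-\sum_lS_j(\partial_lf)\,d\phi_{jl}$ is a derivation along $S_j$. It vanishes on $\mathcal C$ and on the coordinates $x_l$, so it defines $S_{j*}$ on $\Omega_0$.

Drop the index $j$. For $k\le n$ we have $\partial_kSf=\sum_l\partial_k\phi_l\,S\partial_lf$. In $\nabla_kS_*df$ the terms containing $d\partial_k\phi_l$ cancel, leaving

$$\sum_l\partial_k\phi_l\Big(dS\partial_lf-\sum_iS(\partial_i\partial_lf)\,d\phi_i\Big).$$

This is (3) on $df$. The computation for $\beta$ is the same, and the Leibniz rule extends both identities to $\Omega_0$.

Direct substitution gives $\nabla_kr_{H,w}=\sum_l\partial_ka_{w,l}\,r_{H_l,w}$ and $S_{j*}r_{H,w}=r_{H,jw}$. Hence the operators pass to $\Omega$.

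(a) In $\Omega$ we have $d\phi_j=\partial_yT_j\,dg$ and

$$dS_j\partial_x^\alpha g=S_{j*}\nabla_x^\alpha dg+S_j(\partial_x\partial_x^\alpha g)\,d\phi_j.$$

Apply $d$ to (1) and substitute.

(b) The submodule is spanned by the differentials of the partial derivatives of $g$. Its dimension is at most their transcendence degree over $\mathcal C(x)$.

(c) In $\Omega_0$, each $dg_i$ is a finite combination of the $r_{H,w}$. Let $\tau$ bound the lengths of the histories that occur.

Let $\mathcal Q$ be the ring of functions of $(x,u,\beta)$ described in Definition 2.2(i), with coefficients the holomorphic germs in $\mathcal C$. It is stable under differentiation in $u$. Let $\mathfrak p$ be the ideal of functions that vanish along the true solution $u^*(x,\beta)$. Then $\mathcal Q/\mathfrak p\subset\mathcal B$.

Choose $P_1,\dots,P_k\in\mathfrak p$ whose $u$-gradients along $u^*$ are independent over $\mathcal B$, with $k$ maximal. Split $u=(u',u'')$ so that $\Delta=\det\partial_{u'}P\notin\mathfrak p$. Cramer's rule gives vector fields

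$$\zeta_l=\Delta\,\partial_{u_l''}+\sum_ic_{li}\,\partial_{u_i'},\qquad c_{li}\in\mathcal Q,$$

that annihilate $P_1,\dots,P_k$. By maximality, $\zeta_l\mathfrak p\subset\mathfrak p$.

Thus $\zeta_l$ induces a derivation of $\mathcal Q/\mathfrak p$, which extends to a $\mathcal C(x)$-derivation of $\mathcal B$. The corresponding linear form on $\Omega_0$ vanishes on the $r_{H,w}$ with $|w|\le\tau$, by the chain rule. It therefore vanishes on $dg_i$. This says that $\zeta_ly_i\in\mathfrak p$. Consequently all iterated derivatives $\zeta_{l_1}\cdots\zeta_{l_s}y_i$ with $s\ge1$ lie in $\mathfrak p$.

Take a nearby point of the true solution where $\Delta\ne0$. The equations $P_1=\dots=P_k=0$ define $u'$ as an analytic function of $(x,\beta,u'')$. On this manifold $\zeta_l/\Delta$ is differentiation in $u_l''$. All $u''$-derivatives of $y$ of positive order vanish along $u^*$, so $y=g(x,\beta)$ on the manifold near that point. Adding the equations $u''=\text{constant}$ gives the required square system. ■

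**Proof of Lemma 3.2.** Put $D=\beta\partial_\beta$ and $\nabla_D=\beta\nabla_\beta$. The algebraic closure $\mathcal P$ of $\mathcal B$ is the union of the fields $\mathcal F'((\beta^{1/e}))$, with $\mathcal F'/\mathcal F$ finite. The derivations extend uniquely to it.

Extend each $S_j$ to $\mathcal P$ so that it fixes every $\beta^{1/e}$. The extension obeys the chain rule. It also preserves order, since the valuation of the complete field $\mathcal B$ extends uniquely.

We use the Hukuhara–Turrittin–Levelt theorem (Levelt (1975)), valid for any coefficient field of characteristic zero. It states that a finite-dimensional module has a basis over $\mathcal P$ in which $\nabla_D=D+A$, where $A$ is block diagonal with blocks

$$(Dq+\rho)I+N. \tag{6}$$

Here $q$ is a polynomial in $\beta^{-1/e}$ over $\bar{\mathcal F}$ without constant term, $\rho\in\bar{\mathcal F}$, and $N$ is a nilpotent Jordan matrix.

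*Step 1: comparison of blocks.* Multiplying the basis vectors of a block by $\beta^s$ adds $s$ to $\rho$. We may thus take every $\rho$ from a fixed set of representatives of $\bar{\mathcal F}/\mathbb Q$, and merge blocks with the same $(q,\rho)$. Call such a basis *normal*.

Let $A$ and $A'$ be blocks of the form (6), possibly with added terms of positive order. Then

$$DP+A'P-PA=0,\quad P\ne0\quad\Longrightarrow\quad q=q',\quad \operatorname{ord}P=\rho-\rho'. \tag{7}$$

Indeed, if $q\ne q'$, the term $D(q'-q)P$ has lower order than all others. If $q=q'$, the leading coefficient $P_s$ satisfies

$$(s+\rho'-\rho)P_s+N'P_s-P_sN=0.$$

The operator $P\mapsto N'P-PN$ is nilpotent, so $s=\rho-\rho'$. For blocks of normal bases this equation holds for every coefficient. In that case $\rho=\rho'$ and $P$ is independent of $\beta$.

*Step 2: the numbers $\rho$ are constants.* In a normal basis write $\nabla_k=\partial_k+B_k$ for $k\le n$. Commutation with $\nabla_D$ gives

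$$DB_k+[A,B_k]=\partial_kA.$$

By (7), the off-diagonal blocks of $B_k$ vanish. In a diagonal block, the coefficient of $\beta^0$ gives $[N,B_{k,0}]=(\partial_k\rho)I$. Taking traces, $\partial_k\rho=0$ for every $k$, so $\rho\in\mathbb C$. Since $s+\operatorname{ad}N$ is invertible for $s\ne0$, the remaining coefficients give

$$B_k=(\partial_kq)I+B_{k,0},\qquad B_{k,0}\text{ independent of }\beta. \tag{8}$$

*Step 3: definition of $\nu$.* Call a basis $(e_i)$ *adapted* if $A$ is block diagonal and each block has the form (6), with $\rho\in\mathbb C$, up to terms of positive order. Set

$$\nu\Big(\sum_if_ie_i\Big)=\min_i\{\operatorname{ord}f_i+\operatorname{Re}\rho_i\}.$$

By (7), a linear map commuting with $\nabla_D$ does not decrease $\nu$, whichever adapted bases are used. Applied to the identity, this shows that $\nu$ is independent of the basis.

An injective module map preserves $\nu$. In normal bases it sends each block into the block with the same $(q,\rho)$ by an injective matrix over $\bar{\mathcal F}$, and this matrix has a left inverse over $\bar{\mathcal F}$. Hence $\nu$ is well defined on the union of the finite-dimensional submodules, and (a) holds.

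*Step 4: substitution.* Let $\mathcal M$ be a finite-dimensional submodule and let $S=S_j$. Give $S^*\mathcal M=\mathcal B\otimes_S\mathcal M$ the module structure defined by (3), with $1\otimes\omega$ in place of $S_*\omega$. Then $f\otimes\omega\mapsto fS_*\omega$ is a module map onto $\mathcal B\,S_*\mathcal M$.

Let $(e_i)$ be a normal basis of $\mathcal M$. By (3) and (8), the blocks of $\nabla_D$ in the basis $(1\otimes e_i)$ are

$$SA+\sum_kD\phi_k\,SB_k=\big(D(Sq)+\rho\big)I+N+\sum_kD\phi_k\,SB_{k,0}.$$

The last sum has positive order, because $\phi$ is a power series in $\beta$. Also $D(Sq)$ has no constant term. So this basis is adapted, with the same $\rho$, and with $q$ replaced by the negative-order part $[Sq]_-$. Therefore

$$\nu(S_*\omega)\ge\nu(1\otimes\omega)=\nu(\omega),$$

which proves (b).

*Step 5: proof of (c).* The module $\mathcal M$ is a submodule of a quotient of $\bigoplus_jS_j^*\mathcal M$. By (7), every $q$ occurring in $\mathcal M$ equals $[S_jq']_-$ for some $j$ and some $q'$ occurring in $\mathcal M$.

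Suppose that some $q$ has a nonconstant coefficient. Then so does its predecessor $q'$. Since there are finitely many $q$, repeated passage to a predecessor produces a cycle.

For a member of this cycle, let $f\in\bar{\mathcal F}$ be its nonconstant coefficient of lowest order. The $S_j$ induce endomorphisms of the residue field $\bar{\mathcal F}$ that extend composition with the $h_j$. Their composition around the cycle fixes $f$. It then fixes the monic minimal polynomial of $f$ over $\mathcal F$, since it maps this polynomial to a monic one of the same degree with root $f$. Some coefficient of that polynomial is nonconstant, contrary to **G**.

Thus every $\partial_kq$ vanishes. By (8), $\nabla_k$ does not decrease $\nu$. ■

**Proof of Theorem 3.3.** (a) By **M(ii)**, the matrix on the left of (4) has an inverse of nonnegative order, and the coefficients on the right have order at least one. Hence

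$$dg=\sum_{j,\alpha}R_{j\alpha}\,S_{j*}\nabla_x^\alpha dg,\qquad\operatorname{ord}R_{j\alpha}\ge1, \tag{9}$$

where only $\alpha=0$ occurs for an ordinary Euler equation.

The submodule $\mathcal M$ generated by $dg$ is finite-dimensional by Lemma 3.1(b). By (9) it is contained in the submodule $\sum_j\mathcal B\,S_{j*}\mathcal M$. Lemma 3.2 now gives

$$\min_i\nu(dg_i)\ge1+\min_i\nu(dg_i).$$

So $dg=0$, and Lemma 3.1(c) applies.

(b) This follows from Lemma 2.1.

(c) An algebraic function has a closed form. For the converse, recall that an algebraic analytic germ is a component of the solution of a polynomial system with invertible Jacobian (Artin and Mazur (1965)). Differentiating that system, in a larger field if necessary, shows that algebraic primitives obey the chain rule for every $\mathbb C$-derivation. Thus $\Omega=\Omega_0$, and $dg=0$ means that $g$ is algebraic over $\mathcal C(x)$.

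Let $\mathcal K$ be the algebraic closure of $\mathcal C(x)$ in $\mathcal B$. It contains $g$ and the $\phi_j$, and it is stable under the $S_j$ and $\partial_k$. Take any derivation $\delta$ of $\mathcal C$ over $\mathbb C(\beta)$, and extend it to $\mathcal K$ with $\delta x=0$. It commutes with $\partial_1,\dots,\partial_n$, and

$$\delta S_jf=S_j\delta f+\sum_lS_j(\partial_lf)\,\delta\phi_{jl}.$$

Both statements hold on $\mathcal C(x)$, and hence on its algebraic extension $\mathcal K$.

Applying $\delta$ to (1) therefore gives $\delta g=\sum R_{j\alpha}S_j\partial_x^\alp\delta g$. Comparison of orders yields $\delta g=0$. An element of $\mathcal K$ annihilated by all such $\delta$ is algebraic over $\mathbb C(x,\beta)$. ■

**Proof of Theorem 3.4.** Write $S$ for the single substitution. By **L(i)** the $\lambda_i$ are distinct and nonresonant. Formal linearization thus gives coordinates $t_1,\dots,t_n$ over $\mathcal C$ with $St_i=\lambda_it_i$.

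Embed $\mathcal B$ in the field of iterated Laurent series in $t$. There $S$ multiplies $t^k$ by $\lambda^k$. By **L(i)** its fixed field is $\mathcal C$, and $Sf-f$ always has zero constant term.

Equation (4) reads $S_*dg=C\,dg$, where $C=-E_3^{-1}E_2-S(\partial_xg)$. At the steady state,

$$E_1+\lambda E_2+\lambda^2E_3=E_3(\lambda I-C)(\lambda I-\partial_xg).$$

So the eigenvalues of $C$ at $t=0$ are the $\mu_j$.

Suppose that $g$ has a closed form and $dg\ne0$. We first find a nonzero combination $\omega$ of the $dg_i$ with $S_*\omega=\mu\omega$, for some unstable root $\mu$.

Take $\mu$ of largest modulus at $\beta_1$. Then $\lambda^k\mu_j\ne\mu$ for every nonzero $k\in\mathbb N^n$. Solving degree by degree, a left eigenvector of $C(0)$ extends to a row $\ell\in\mathcal C[[t]]^n$ with $(S\ell)C=\mu\ell$. If $\ell\,dg\ne0$, take $\omega=\ell\,dg$. Otherwise complete $\ell$ to a basis of $\mathcal C[[t]]^n$. The remaining $n-1$ combinations of the $dg_i$ satisfy a system of the same kind, with the remaining roots. Repeating the argument produces $\omega$.

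Now use the operators $\nabla$ for the coordinates $(t,\beta)$. Let $D_i$ correspond to $t_i\partial_{t_i}$, and put $\kappa_i=\lambda_i'/\lambda_i$. Then (3) becomes

$$D_iS_*=S_*D_i,\qquad \nabla_\beta S_*=S_*\Big(\nabla_\beta+\sum_i\kappa_iD_i\Big). \tag{10}$$

The module generated by $\omega$ has finite dimension $r\ge1$. It is spanned by the vectors $\nabla_\beta^jD^\alpha\omega$. Choose a basis among them in order of increasing $j$. By (10), $S_*$ is triangular in this basis, with every diagonal entry equal to $\mu$. The exterior product $\Theta$ of the basis thus satisfies $S_*\Theta=\mu^r\Theta$.

Write $D_i\Theta=a_i\Theta$ and $\nabla_\beta\Theta=b\Theta$. The first identity in (10) gives $Sa_i=a_i$, so $a_i\in\mathcal C$. The second gives

$$r\mu'/\mu-\sum_i\kappa_ia_i=Sb-b.$$

The left side lies in $\mathcal C$ and the right side has zero constant term. Both therefore vanish, and $b\in\mathcal C$. Since $D_i$ and $\nabla_\beta$ commute, $a_i'=t_i\partial_{t_i}b=0$. Hence $\mu'/\mu$ is a combination of the $\kappa_i$ with constant coefficients, contrary to **L(ii)**.

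Thus $dg=0$, and conclusions (a) and (b) follow as before.

For (c), the argument in Theorem 3.3 gives $S(\delta g)=C\,\delta g$. If $\delta g\ne0$, the construction of $\omega$ yields a nonzero $f\in\mathcal B$ with $Sf=\mu f$. Then $\mu=\lambda^k$ for some $k\in\mathbb Z^n$, again contrary to **L(ii)**. So $\delta g=0$ for every such $\delta$, and $g$ is algebraic. ■

**Proof of Corollary 3.5.** Suppose that there are uncountably many exceptional $\beta$. Cover the domains by countably many small polydiscs. For one $G_i$ and one choice of polydiscs, the set

$$Z=\{(\beta,c):g(\cdot,\beta)=G_i(\cdot,c)\}$$

has uncountable projection to the $\beta$-axis.

The set $Z$ is analytic, being defined by equality of the Taylor coefficients in $x$. It is a countable union of connected analytic manifolds, and $\beta$ is nonconstant on one of them. Hence there is a local analytic section $c(\beta)$, and $g(x,\beta)=G_i(x,c(\beta))$ on an open set.

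By Lemma 2.1, applied on a connected complex neighborhood of $U$, $g$ has a closed form. This contradicts Theorem 3.3 or Theorem 3.4. ■

**Proof of Proposition 4.1.** Regard $v$ as a row vector. Summing (5) over $i$ gives

$$v=\theta+\beta\,\mathbb E_z\big[v'A+(\xi_jv_j')_j(I-A)\big]. \tag{11}$$

For $b=0$ the solution is $v=\theta(I-\beta A)^{-1}$ and $s_{ij}=a_{ij}v_i/v_j$.

Let $b>0$. The primitives are algebraic and **M** holds, so it suffices to show that $v$ is not algebraic.

Let $\gamma_{jk}$ be the $j$-th row of $(I-A)A^{k-1}$. Let $\Lambda_k\subset\mathbb Q^n$ be the group generated by the $\gamma_{jl}$ with $l\le k$, and put $\Lambda_0=0$. These groups increase strictly. Otherwise $A$ would map a lattice of rank $n$ into itself, which is impossible because $0<|\det A|<1$.

Composition with a myopic transition $h$ sends $x^\gamma$ to a positive multiple of $x^{\gamma A}$. At $\beta=0$, the ratio $x_j/x_j'$ is a positive multiple of $x^{\gamma_{j1}}$. Denote coefficients of powers of $\beta$ by superscripts. Induction in (5) shows that $s^{(k)}$ and $v^{(k+1)}$ are finite sums of monomials with exponents in $\Lambda_k$. In particular, $v^{(0)}$ and $v^{(1)}$ are constant in $x$.

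For $k\ge2$, the terms of order $k+1$ on the right of (11) all have exponents in $\Lambda_{k-1}$, except for $\mathbb E_z[v^{(k)}\circ h]A$. Starting from order two in (11), we obtain

$$v^{(k+1)}=\sum_jc_{jk}(z)\,x^{\gamma_{jk}}\,\gamma_{jk}+\big(\text{terms with exponents in }\Lambda_{k-1}\big),\qquad c_{jk}(z)>0.$$

For fixed $k$ the vectors $\gamma_{jk}$ are distinct and nonzero, and at least one lies outside $\Lambda_{k-1}$. So, for every $k$, an exponent in $\Lambda_k\setminus\Lambda_{k-1}$ occurs in $v$. These exponents lie in no finitely generated group, and their denominators are therefore unbounded.

On the other hand, a finite Galois extension of $\mathbb C(x)$ that contains a finite sum of distinct monomials with rational exponents contains each of those monomials. Its degree then bounds their denominators. By Eisenstein's theorem, $v$ is not algebraic. Theorem 3.3(c) completes the proof. ■
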